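# A short proof of strong commutativity for convex distortions of 2-monotone lower probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distortion procedure is strongly commutative when the credal set of a distorted lower probability is the union of the neighbourhoods of the elements of the original credal set. Nieto-Barba, Montes and Miranda established this property, together with an equality between two distorting functions, for vertical barrier distortions of 2-monotone lower probabilities on a finite space. Their argument rests on a minimax theorem. We give a short and self-contained proof: a probability measure in the distorted credal set is a mixture of marginal vectors, and the mixture of the undistorted marginal vectors with the same weights is the centre of a neighbourhood that contains it. On finite spaces and under 2-monotonicity, the argument applies to every convex transforming function, so it covers the total variation, linear vacuous and pari mutuel models at once.

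**Keywords.** Distortion models, Strong commutativity, 2-monotonicity, Vertical barrier model, Marginal vectors

## 1. Introduction

Distortion models protect inferences against errors in a probability measure by replacing it with a set of nearby ones [8, 10, 15]. The linear vacuous, pari mutuel and total variation models are the usual examples, and all three belong to the family of vertical barrier models [1, 9]. If the starting point is a lower probability, one may either transform its values or take a neighbourhood of each probability measure in its credal set. *Strong commutativity* means that both routes give the same set.

Nieto-Barba, Montes and Miranda proved that this happens for 2-monotone lower probabilities on a finite space. They treated first the total variation model [12], and then the vertical barrier, linear vacuous and pari mutuel models [11, Thms. 5.1, 6.1, 7.1]. The proof of their main result, [11, Thm. 5.1], extends a ratio from events to gambles and uses the Choquet integral to show that two optimal values are unchanged. It then verifies the hypotheses of a minimax theorem. These five steps are carried out again for each of the other two models.

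In this contribution we replace those steps by one application of Jensen's inequality, and we obtain the result for every convex transforming function. The only preparation is a lemma on classical facts, which we prove in full. Its first two items are what underlies the Choquet integral representation that [11] takes as known.

The ingredients have a history. Marginal vectors and their relation with the credal set come from Edmonds [6], Shapley [13] and Weber [16], and our proof of Weber's inclusion is that of Derks [4]. Reusing the weights of a mixture of marginal vectors is a familiar way of proving that the core is additive on convex games; see [2, 5] for that result. Van Oosten and Wang [14, proof of Thm. 5] use a probability measure that agrees with a 2-monotone capacity along a chain to express a distorted Choquet integral as a minimum over the credal set. Their identity concerns lower envelopes, while here each individual probability measure must be placed in a neighbourhood. Finally, strong commutativity of vertical barrier models can also be deduced from Frank's discrete sandwich theorem [7]. That moves the difficulty to the sandwich theorem, which we do not use.

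Section 2 fixes the notation and states the classical facts. Section 3 gives the result for convex distortions. Section 4 derives from it the main theorem of [11], and Section 5 deals with the linear vacuous and pari mutuel models. Proofs are collected in Appendix A.

## 2. Preliminaries

Throughout, $\mathcal X$ is a finite set with $n$ elements and $\mathbb P(\mathcal X)$ is the set of probability measures on it. We write $P(g)$ for the expectation of $g:\mathcal X\to\mathbb R$. A *lower probability* is a monotone set function $\underline P$ with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Its *credal set* is the convex set

$$\mathcal M(\underline P)=\{P\in\mathbb P(\mathcal X)\mid P(A)\ge \underline P(A)\ \ \forall A\subseteq\mathcal X\}.$$

We call $\underline P$ *coherent* if it is the lower envelope of this set, and *2-monotone* if

$$\underline P(A)+\underline P(B)\le \underline P(A\cup B)+\underline P(A\cap B)\quad\forall A,B\subseteq\mathcal X.$$

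An ordering $\sigma=(x_1,\dots,x_n)$ of $\mathcal X$ determines the chain of events $S_0=\emptyset$, $S_i=\{x_1,\dots,x_i\}$. The *marginal vector* of $\underline P$ for $\sigma$ is the unique probability measure $P_\sigma$ that agrees with $\underline P$ on this chain:

$$P_\sigma(\{x_i\})=\underline P(S_i)-\underline P(S_{i-1}),\qquad i=1,\dots,n.$$

A *transforming function* is a non-decreasing map $\phi:[0,1]\to[0,1]$ with $\phi(t)\le t$ for all $t$. As in [11, Def. 4.1], it distorts $\underline P$ into the lower probability

$$\phi[\underline P](A)=\begin{cases}\phi(\underline P(A)),&\text{if }A\ne\mathcal X,\\ 1,&\text{if }A=\mathcal X.\end{cases}$$

The items of the next lemma can be found in [4, 16], [6, 13] and [3, Ex. 2.1], respectively.

**Lemma 2.1.**

*(a) For any lower probability $\underline P$, every element of $\mathcal M(\underline P)$ is a convex combination of the marginal vectors of $\underline P$.*

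*(b) If $\underline P$ is 2-monotone, its marginal vectors belong to $\mathcal M(\underline P)$.*

*(c) If $P\in\mathbb P(\mathcal X)$ and $\phi$ is a convex transforming function, then $\phi[P]$ is 2-monotone.*

Since any event can be listed first in an ordering, (b) shows in particular that 2-monotone lower probabilities are coherent.

## 3. Distorting lower probabilities

Strong commutativity, which is property (P10) in [11], is the equality

$$\mathcal M(\phi[\underline P])=\bigcup_{P\in\mathcal M(\underline P)}\mathcal M(\phi[P]).\tag{1}$$

**Theorem 3.1.** *Equation (1) holds for every 2-monotone lower probability $\underline P$ on $\mathcal X$ and every convex transforming function $\phi$.*

The task is to find a centre $P$ for a given $Q\in\mathcal M(\phi[\underline P])$. If $Q$ is the marginal vector of $\phi[\underline P]$ for an ordering $\sigma$, then $P_\sigma$ is a centre. Because $\phi$ is convex, mixing the centres gives a centre for the mixture.

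## 4. Imprecise Vertical Barrier Models

The *imprecise vertical barrier model* (IVBM) with parameters $a\le0\le b$, $a+b\le1$, is the distortion by the transforming function

$$\phi_{(a,b)}(t)=\max\{bt+a,0\}.$$

The imprecise total variation model is the case $b=1$.

When $a<0<b$ and $a+b<1$, the affine function $w(t)=(1-b)t-a$ is positive at $0$ and at $1$, hence on $[0,1]$. For these parameters, [11] compares $Q\in\mathbb P(\mathcal X)$ with a coherent lower probability in two ways:

$$d_{\rm IVBM}(Q,\underline P)=\max_{A\subseteq\mathcal X}\frac{\underline P(A)-Q(A)}{w(\underline P(A))},\qquad d'_{\rm IVBM}(Q,\underline P)=\min_{P\in\mathcal M(\underline P)}d_{\rm IVBM}(Q,P).$$

The following result contains [11, Thm. 5.1], where $a+b\ge0$ is also assumed.

**Theorem 4.1.** *Let $\underline P$ be a 2-monotone lower probability on $\mathcal X$.*

*(a) The IVBM satisfies strong commutativity for all $a\le 0\le b$ with $a+b\le1$.*

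*(b) If $a<0<b$ and $a+b<1$, then $d_{\rm IVBM}(Q,\underline P)=d'_{\rm IVBM}(Q,\underline P)$ for every $Q\in\mathbb P(\mathcal X)$.*

For fixed $q\in[0,1]$, the map $t\mapsto (t-q)/w(t)$ has derivative $w(q)/w(t)^2>0$. By coherence, item (b) can therefore be written as

$$\max_{A\subseteq\mathcal X}\min_{P\in\mathcal M(\underline P)}\frac{P(A)-Q(A)}{w(P(A))}=\min_{P\in\mathcal M(\underline P)}\max_{A\subseteq\mathcal X}\frac{P(A)-Q(A)}{w(P(A))}.$$

Thus the minimax identity on which the proof in [11] is built appears here as a consequence.

## 5. Imprecise Linear Vacuous and Pari Mutuel Models

The *imprecise linear vacuous* model (ILV) is the IVBM with $(a,b)=(0,1-\delta)$, $\delta\in[0,1)$. The *imprecise pari mutuel* model (IPMM) is the IVBM with $(a,b)=(-\delta,1+\delta)$, $\delta\ge0$. Both are covered by Theorem 4.1(a).

**Corollary 5.1.** *The ILV and the IPMM satisfy strong commutativity for every 2-monotone lower probability on $\mathcal X$.*

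In [11, Thms. 6.1, 7.1] this is stated for lower probabilities that are positive on all non-empty events. Those theorems also assert that coherence alone is not enough. For completeness, we show this for both models with a single example.

**Example 5.1.** Let $\mathcal X=\{x_1,\dots,x_5\}$, and regard the vectors

$$u=(4,4,4,4,4),\qquad h=(2,1,-1,-1,-1),\qquad r=(0,1,-1,1,1)$$

as additive set functions. The lower probability $\underline P(A)=(u(A)-|h(A)|)/20$ is coherent, being the lower envelope of the probability measures $(u\pm h)/20$. We use two observations.

- Every $P\in\mathcal M(\underline P)$ equals $(u+th)/20$ for some $t\in\mathbb R$. Indeed, for $j=3,4,5$, $h$ vanishes on $\{x_2,x_j\}$ and on its complement, which forces $P(\{x_2,x_j\})=8/20$.
- $r(A)\ge-|h(A)|$ for every $A$. Indeed, $r$ is negative only on $\{x_3\}$ and $\{x_1,x_3\}$, and there $r=-1$ and $|h|=1$.

For the ILV with $\delta=1/11$, take $Q=(u+r)/22$. The second observation gives $Q\ge(1-\delta)\underline P$. However, $Q\ge(1-\delta)P$ on singletons means $r\ge th$. This requires $t\le0$ at $x_1$ and $t\ge1$ at $x_3$.

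For the IPMM with $\delta=1/9$, take $Q=(u-r)/18$. Passing to complements, $Q\ge(1+\delta)\underline P-\delta$ reads $u(A)-r(A)\le u(A)+|h(A)|$ for all $A$, which is again the second observation. In the same way, $Q\ge(1+\delta)P-\delta$ means $-r\le th$. This requires $t\ge0$ at $x_1$ and $t\le-1$ at $x_3$.

In both cases $Q$ belongs to the left-hand side of Equation (1) but not to the right-hand side. ♦

## 6. Conclusions

For 2-monotone lower probabilities on a finite space, strong commutativity follows from the convexity of the transforming function. The particular form of the vertical barrier models plays no role, and neither does the positivity of the lower probability. The proof also describes a centre explicitly once $Q$ is written as a mixture of marginal vectors. Example 5.1 shows that 2-monotonicity cannot be weakened to coherence. We have not addressed infinite spaces, nor the characterisation of the coherent lower probabilities that satisfy Equation (1) for a given transforming function.

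## References

[1] C. Corsato, R. Pelessoni, and P. Vicig. "Nearly-Linear uncertainty measures". In: *International Journal of Approximate Reasoning* 114 (2019), pp. 1–28.

[2] V. I. Danilov and G. A. Koshevoy. "Cores of cooperative games, superdifferentials of functions, and the Minkowski difference of sets". In: *Journal of Mathematical Analysis and Applications* 247 (2000), pp. 1–14.

[3] D. Denneberg. *Non-Additive Measure and Integral*. Dordrecht: Kluwer Academic, 1994.

[4] J. J. M. Derks. "A short proof of the inclusion of the core in the Weber set". In: *International Journal of Game Theory* 21 (1992), pp. 149–150.

[5] I. Dragan, J. Potters, and S. Tijs. "Superadditivity for solutions of coalitional games". In: *Libertas Mathematica* 9 (1989), pp. 101–110.

[6] J. Edmonds. "Submodular functions, matroids, and certain polyhedra". In: *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970, pp. 69–87.

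[7] A. Frank. "An algorithm for submodular functions on graphs". In: *Annals of Discrete Mathematics* 16 (1982), pp. 97–120.

[8] P. J. Huber. *Robust Statistics*. New York: Wiley, 1981.

[9] E. Miranda, R. Pelessoni, and P. Vicig. "Evaluating uncertainty with Vertical Barrier Models". In: *International Journal of Approximate Reasoning* 167 (2024), p. 109132.

[10] I. Montes, E. Miranda, and S. Destercke. "Unifying neighbourhood and distortion models: Part I – New results on old models". In: *International Journal of General Systems* 49.6 (2020), pp. 602–635.

[11] D. Nieto-Barba, I. Montes, and E. Miranda. "Distorting lower probabilities using common distortion models". In: *Proceedings of ISIPTA 2025*. Proceedings of Machine Learning Research 290 (2025), pp. 207–217.

[12] D. Nieto-Barba, I. Montes, and E. Miranda. "The Imprecise Total Variation Model and its connections with game theory". 2025. Cited as reported in [11].

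[13] L. S. Shapley. "Cores of convex games". In: *International Journal of Game Theory* 1 (1971), pp. 11–26.

[14] Z. Van Oosten and R. Wang. "Choquet rank-dependent utility with an exogenous unambiguous source". arXiv:2509.10788, 2025.

[15] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. London: Chapman and Hall, 1991.

[16] R. J. Weber. "Probabilistic values for games". In: *The Shapley Value*. Ed. by A. E. Roth. Cambridge University Press, 1988, pp. 101–119.

## A. Proofs

**Proof of Lemma 2.1**

(a) Suppose that $Q\in\mathcal M(\underline P)$ lies outside the convex hull of the marginal vectors. Separating it from this polytope, we find $g$ with $Q(g)<P_\sigma(g)$ for every $\sigma$. But if $\sigma$ is chosen so that $g(x_1)\ge\dots\ge g(x_n)$, summation by parts gives

$$Q(g)-P_\sigma(g)=\sum_{i=1}^{n-1}\big(g(x_i)-g(x_{i+1})\big)\big(Q(S_i)-\underline P(S_i)\big)\ge0,$$

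a contradiction.

(b) Fix $\sigma$ and an event $A$. If $x_i\in A$, 2-monotonicity applied to $A\cap S_i$ and $S_{i-1}$ gives

$$\underline P(A\cap S_i)-\underline P(A\cap S_{i-1})\le \underline P(S_i)-\underline P(S_{i-1})=P_\sigma(\{x_i\}).$$

If $x_i\notin A$, the left-hand side is zero. Summing over $i$, we get $\underline P(A)\le P_\sigma(A)$.

(c) The intervals $[P(A\cap B),P(A)]$ and $[P(B),P(A\cup B)]$ have the same length, and $P(A\cap B)\le P(B)$. By convexity,

$$\phi(P(A))-\phi(P(A\cap B))\le\phi(P(A\cup B))-\phi(P(B)).$$

If $A,B\neq\mathcal X$, replacing $\phi\circ P$ by $\phi[P]$ can only increase the term in $A\cup B$ and leaves the others unchanged. If $A$ or $B$ equals $\mathcal X$, the required inequality is trivial. □

**Proof of Theorem 3.1**

If $P\in\mathcal M(\underline P)$, then $\phi[P]\ge\phi[\underline P]$ because $\phi$ is non-decreasing. This gives the inclusion $\supseteq$.

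For the other inclusion, let $P_\sigma$ and $Q_\sigma$ be the marginal vectors of $\underline P$ and $\phi[\underline P]$, respectively. Since $P_\sigma$ and $\underline P$ agree on the chain of $\sigma$, so do $\phi[P_\sigma]$ and $\phi[\underline P]$. Hence $Q_\sigma$ is also a marginal vector of $\phi[P_\sigma]$, and Lemma 2.1(c) and (b) give $Q_\sigma\ge\phi[P_\sigma]$.

Now take $Q\in\mathcal M(\phi[\underline P])$. By Lemma 2.1(a), it is a convex combination $Q=\sum_\sigma\alpha_\sigma Q_\sigma$. Put $P=\sum_\sigma\alpha_\sigma P_\sigma$, which belongs to $\mathcal M(\underline P)$ by Lemma 2.1(b). For every $A\ne\mathcal X$, Jensen's inequality yields

$$Q(A)=\sum_\sigma\alpha_\sigma Q_\sigma(A)\ \ge\ \sum_\sigma\alpha_\sigma\,\phi(P_\sigma(A))\ \ge\ \phi(P(A)).$$

Thus $Q\in\mathcal M(\phi[P])$. □

**Proof of Theorem 4.1**

(a) The function $\phi_{(a,b)}$ is convex, so Theorem 3.1 applies.

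(b) For $\mu\ge0$, let $\psi_\mu(t)=\max\{t-\mu w(t),0\}$. This function is convex and satisfies $0\le\psi_\mu(t)\le t$. It attains its minimum at $0$, so it is non-decreasing, and hence it is a transforming function. Clearing the positive denominators and using $Q\ge0$, we have for every lower probability $\underline R$

$$d_{\rm IVBM}(Q,\underline R)\le\mu\iff Q\in\mathcal M(\psi_\mu[\underline R]);$$

the event $\mathcal X$ imposes no condition on either side. Theorem 3.1 applied to $\psi_\mu$ therefore says that

$$d_{\rm IVBM}(Q,\underline P)\le\mu\iff d_{\rm IVBM}(Q,P)\le\mu\ \text{ for some }P\in\mathcal M(\underline P).$$

This holds for all $\mu\ge0$, and $d_{\rm IVBM}$ is non-negative, as $A=\emptyset$ shows. Hence $d_{\rm IVBM}(Q,\underline P)=\min_{P\in\mathcal M(\underline P)}d_{\rm IVBM}(Q,P)=d'_{\rm IVBM}(Q,\underline P)$. □
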